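# Rapid Clustering with a Product Data Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Effros and Schulman proved that $K$-clustering under squared Euclidean distortion can be approximated within a factor $1+\epsilon$, deterministically and in every dimension $d$, in time $f(K,\epsilon,d)\,n\log n$. We give a short, self-contained proof. The candidate codewords form a Cartesian product of $d$ sets of real numbers, each of size $O(K/\epsilon^2)$, and the analysis consists of two lemmas about points on a line.

## I Introduction

Once a data set has been divided into clusters, its squared error is a sum of separate contributions from the coordinates. Finding a good division is a $d$-dimensional problem, but approximating the means of a given division is a one-dimensional problem, repeated $d$ times. A short list of numbers on each axis that serves every division at once therefore reduces clustering to a search over a small grid.

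In this paper we construct such lists and use them to reprove the theorem of Effros and Schulman [7] on $\ell_2^2$ $K$-medians, also called $K$-means or fixed-rate vector quantizer design. That theorem gives a deterministic $(1+\epsilon)$-approximation in time $f(K,\epsilon,d)\,n\log n$. Its proof builds a *data net*, a set of candidate codewords whose size does not depend on $n$. The construction estimates the optimal distortion, subdivides space into well-shaped regions, counts the regions by a five-case argument, and surrounds their centroids with clouds of points, which require a second case analysis.

We mention only the most closely related work. Matoušek [13] gave a deterministic scheme running in time $O(n\log^K n)$ for fixed $K,\epsilon,d$. Kumar, Sabharwal, and Sen [12] obtain linear time by random sampling. The coreset constructions of Har-Peled and Mazumdar [11] and Har-Peled and Kushal [10] begin with a constant-factor solution and move the data onto grids or lines around its codewords. Barger and Feldman [2], building on Feldman, Schmidt, and Sohler [9], give a short deterministic coreset argument. It calls an exact clustering algorithm with up to $K^{O(1/\epsilon^2)}$ centers and relies on merge-and-reduce for its speed. Cohen-Addad, Saulpic, and Schwiegelshohn [5] give a deterministic scheme that is polynomial in $n$ and $d$ for fixed $K$ and $\epsilon$.

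The contribution here is a proof that needs no preliminary clustering, no estimate of the optimum, no coreset, and no packing or volume argument. Its only subroutine is sorting. On each axis we merge the data into a bounded number of runs, take the means of the runs, and divide the gaps between them evenly. One inequality (Lemma 2) shows that the resulting points approximate the mean of *every* subset of the data.

Several ingredients are borrowed. The search over a net built from centroids of regions of distortion $O(\epsilon/K)$ times optimal comes from [7], as does the split into additive and multiplicative error. Batches of small distortion on a line appear in [10]. Our merging rule and its analysis adapt the histogram algorithm of Acharya, Diakonikolas, Hegde, Li, and Schmidt [1]. Curtin et al. [6] use a product of coordinatewise centroids to obtain a 9-approximation. The identity in (3) below is the one behind the Bhatia–Davis inequality [3].

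The product construction has a cost in the function $f$, which the theorem of [7] leaves unspecified. The size of our net grows as $K^d$, whereas the net of [7] is polynomial in $K$ with degree independent of $d$. We do not recover that size bound, or the finer dependence on $K$ in the later report [8].

## II Preliminaries

All data sets are multisets. For a finite nonempty $C$ in $\mathbb R^d$ or $\mathbb R$, let $\mu(C)$ be its mean, and write

$$\rho(C,z)=\sum_{x\in C}\|x-z\|^2,\qquad D(C)=\rho(C,\mu(C)).$$

Expanding the square gives

$$\rho(C,z)=D(C)+|C|\,\|z-\mu(C)\|^2. \tag{1}$$

Let $\mathcal T$ be a set of $n$ points in $\mathbb R^d$. A *codebook* is a $K$-tuple $(y_1,\dots,y_K)$ of points of $\mathbb R^d$, and its *distortion* is $\sum_{x\in\mathcal T}\min_k\|x-y_k\|^2$. A *clustering* is a partition into at most $K$ nonempty parts $C_k$, and its *cost* is $\sum_k D(C_k)$. By (1), grouping the points by nearest codeword turns a codebook into a clustering that is no worse. Conversely, the means of a clustering form a codebook that is no worse. So the least distortion $\Delta$ equals the least cost.

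We count arithmetic operations and comparisons at unit cost, and assume without loss of generality that $0<\epsilon\le1$.

**Theorem 1** *There is a deterministic algorithm that constructs a net of at most $(200K/\epsilon^2)^d$ points and finds in it a codebook of distortion at most $(1+\epsilon)\Delta$. Its running time is*

$$O\!\left(dn\log n+dKn\,(200K/\epsilon^2)^{dK}\right).$$

## III Coordinatewise Design of a Data Net

Set

$$m=K+\lceil 16K/\epsilon\rceil,\qquad q=\lceil 4/\epsilon\rceil .$$

A *run* of a sorted list is a nonempty block of consecutive entries. The algorithm performs steps 1–3 for each coordinate $j=1,\dots,d$, and then step 4.

1. Sort the $j$th coordinates of the data into a list $X$. Divide $X$ into $n$ runs of one entry each.
2. While there are at least $2m$ runs, group the leftmost $2m$ into $m$ adjacent pairs, and merge one pair whose union $U$ has the least $D(U)$.
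3. Let $Z$ consist of the means of the final runs, together with $\min X$ and $\max X$. Cut each gap between consecutive points of $Z$ into $q$ equal pieces. Let $N_j$ consist of $Z$ and the cut points.
4. Evaluate every codebook drawn from the net $N=N_1\times\dots\times N_d$, and return one of least distortion.

Since $|Z|\le 2m+1$, $m\le18K/\epsilon$, and $q\le5/\epsilon$, we have $|N_j|\le 2mq+1\le 200K/\epsilon^2$.

### Bounding the Distortion of a Run

In the two lemmas we fix a coordinate $j$ and its list $X$. The parts of a clustering of $X$ may interleave arbitrarily.

**Lemma 1** *If $X$ has a clustering of cost $S$, then every final run $R$ satisfies $D(R)\le \epsilon S/(16K)$.*

**Proof:** Assign each entry of $X$ to the nearest of the cluster means, with ties going to the smaller mean. The total squared error of this assignment is at most $S$, and the assigned mean changes at most $K-1$ times along the sorted list.

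Consider any iteration of step 2. The $m$ unions are disjoint runs, so at least $m-K\ge16K/\epsilon$ of them have all their entries assigned to a single mean. By (1), each such union $U$ contributes at least $D(U)$ to the squared error. The union chosen for merging therefore has $D(U)\le\epsilon S/(16K)$. Every final run is either a chosen union or a single entry. □

## IV The Product Net is Good

By (1), moving the codeword of a cluster $C$ a distance $\delta$ from its mean costs $|C|\delta^2$. We bound this quantity on one axis and then sum over clusters and axes.

**Lemma 2** *Suppose every final run $R$ satisfies $D(R)\le\theta$. Let $C$ be any nonempty subset of $X$, and let $\delta$ be the distance from $\mu(C)$ to $N_j$. Then*

$$|C|\,\delta^2\le \frac{\epsilon}{2}\,D(C)+8\theta .$$

**Proof:** Write $\mu=\mu(C)$. If $\mu\in Z$, then $\delta=0$. Otherwise $a<\mu<b$ for consecutive points $a,b$ of $Z$. Put $\ell=b-a$, and let

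$$h(x)=\max\{0,\ \min\{x-a,\ b-x\}\}$$

be the distance from $x$ to the complement of $(a,b)$.

No final run has its mean in $(a,b)$, so $h(x)\le|x-\mu(R)|$ for every final run $R$. At most two final runs have entries in $(a,b)$: if three did, the middle one would lie inside $(a,b)$, and so would its mean. Since $h$ vanishes outside $(a,b)$,

$$\sum_{x\in C}h(x)^2\le2\theta. \tag{2}$$

Of the two numbers $\mu-a$ and $b-\mu$, the smaller is at least $\delta$ and the larger is at least $\ell/2$. Also, $(x-a)(b-x)\le\ell\,h(x)$ for every real $x$. Hence

$$\frac{|C|\,\delta\ell}{2}\ \le\ |C|(\mu-a)(b-\mu)\ =\ D(C)+\sum_{x\in C}(x-a)(b-x)\ \le\ D(C)+\ell\sum_{x\in C}h(x), \tag{3}$$

where the equality follows by expanding $(x-a)(b-x)$ in powers of $x-\mu$.

Step 3 ensures that $\delta\le\ell/(2q)$, so $4\delta/\ell\le\epsilon/2$. Multiply (3) by $4\delta/\ell$, and apply $4\delta h\le\delta^2+4h^2$ and (2):

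$$2|C|\,\delta^2\ \le\ \frac\epsilon2 D(C)+\sum_{x\in C}4\delta\,h(x)\ \le\ \frac\epsilon2 D(C)+|C|\,\delta^2+8\theta .$$

Subtracting $|C|\delta^2$ finishes the proof. □

**Theorem 2** *For every clustering $\{C_k\}$ of $\mathcal T$ there are points $y_k\in N$ such that*

$$\sum_k\rho(C_k,y_k)\le(1+\epsilon)\sum_kD(C_k).$$

**Proof:** Let $C_{kj}$ be the multiset of $j$th coordinates of $C_k$, and put $S_j=\sum_kD(C_{kj})$, so that $\sum_jS_j=\sum_kD(C_k)$. Take the $j$th coordinate of $y_k$ to be a point of $N_j$ nearest to $\mu(C_{kj})$, and call their distance $\delta_{kj}$.

For each $j$, the sets $C_{kj}$ form a clustering of the $j$th list with cost $S_j$. By Lemma 1, we may apply Lemma 2 with $\theta=\epsilon S_j/(16K)$, which gives

$$\sum_k|C_k|\,\delta_{kj}^2\ \le\ \sum_k\left(\frac\epsilon2D(C_{kj})+\frac{\epsilon S_j}{2K}\right)\ \le\ \epsilon S_j .$$

Summing over $j$ yields $\sum_k|C_k|\,\|y_k-\mu(C_k)\|^2\le\epsilon\sum_kD(C_k)$. Now apply (1). □

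Applied to an optimal clustering, Theorem 2 shows that step 4 returns a codebook of distortion at most $(1+\epsilon)\Delta$. (If there are fewer than $K$ parts, repeat a codeword.)

## V Complexity

Step 1 takes time $O(n\log n)$ per coordinate. In step 2, keep the runs in a linked list, and store for each its size, its sum, and its sum of squares. These numbers add under merging and determine $\mu$ and $D$ in constant time. There are fewer than $n$ iterations, each taking time $O(m)$. Step 3 takes time $O(mq)$. Step 4 evaluates at most $(200K/\epsilon^2)^{dK}$ codebooks in time $O(dKn)$ each, and this bound absorbs steps 2 and 3 for all $d$ coordinates. This completes the proof of Theorem 1. □

**Comment:** The factor $\log n$ comes only from sorting, and can be removed. We use the fact that the element of any given rank among $s$ items can be found deterministically in time $O(s)$ [4]. Leave the entries unsorted, break ties by index, and represent each run by one of its entries. When $s\ge2m$ runs remain, use $m$ selections to identify the leftmost $m$ groups of $\lfloor s/m\rfloor$ consecutive runs, and merge the group whose union has the least $D$.

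Lemma 1 still holds, since its proof uses only that the merged run is the best of $m$ disjoint runs. An iteration takes time $O(ms)$ and reduces $s$ by $\lfloor s/m\rfloor-1\ge s/(3m)$, so all iterations together take time $O(m^2n)$. Only the at most $2m+1$ points of $Z$ then need sorting. For fixed $K$, $\epsilon$, and $d$, the whole algorithm runs in time $O(n)$.
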